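\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IG}{I_{\mathrm G}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}

\title{Large Deviations and Pattern Condensation\\ in the Dynamics of Dense Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
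\maketitle

\begin{abstract}
Mimura, Takeuchi, Sumikawa, Kabashima and Coolen used generating functional analysis to derive an effective single-unit process for the parallel zero-temperature dynamics of dense associative memory of order $n\ge3$, with $N$ units and $\alpha N^{n-1}$ binary patterns. That process describes typical retrieval. We determine the probability of every macroscopic retrieval history to exponential order. For every load and every finite horizon, the empirical law of the trajectories satisfies a full large deviation principle with speed $N$ and an explicit variational rate function. The effective process is its only zero, and the rate grows at least quadratically away from it. The rate function contains a term that the generating functional analysis does not: infinitely many non-recalled patterns are allowed to condense onto the path. We prove that this term vanishes exactly near the typical history, and that it controls retrieval failure at low load. For $n=3$, the exponent of the event that a small positive fraction of a stored pattern is unstable tends to $1/2$ at low load, whereas the exponent for Gaussian crosstalk diverges.
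\end{abstract}

\section{Introduction}

\subsection{Background}

Dense associative memory \cite{KH} and the closely related many-body Hopfield model \cite{Gardner,AA} use interactions of order $n$ to store on the order of $N^{n-1}$ patterns in $N$ units. At this load, the crosstalk from the non-recalled patterns is as large as the signal, and it is correlated with the whole past of the network.

Mimura et al.\ \cite{MTSKC} treated these correlations by generating functional analysis (GFA). Their main result, Proposition~1 of \cite{MTSKC}, reduces the dynamics to one unit driven by coloured Gaussian noise and a retarded self-interaction. The derivation assumes self-averaging, expands the contribution of each non-recalled pattern to second order, and evaluates an oscillatory integral at a formal saddle point.

This leaves open how likely a network is to depart from the effective process, and by what mechanism. It also leaves open whether the second-order expansion is valid on the scale $e^{O(N)}$ on which the generating functional is written. We answer these questions for the original binary patterns and the original sign rule.

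\subsection{Contributions}

\begin{itemize}
\item Full large deviation principle. -- We prove matching upper and lower bounds for all $n\ge3$, all $\alpha>0$ and all finite horizons. Degenerate histories, such as fixed points and cycles, are included (Theorem~\ref{thm:ldp}).
\item Exponential accuracy of the effective process. -- The process of \cite{MTSKC} is the unique zero of the rate function. A deviation of size $\delta$ has probability at most $e^{-c\delta^2N+o(N)}$ (Theorem~\ref{thm:zero}).
\item Validity of the Gaussian crosstalk. -- Near the typical history, the true rate function equals the one given by the quadratic form of the GFA (Theorem~\ref{thm:zero}).
\item Failure by condensation. -- Far from the typical history, the two rate functions can differ by an arbitrarily large amount. For $n=3$ we find the exact low-load limit of an error exponent (Corollary~\ref{cor:low}).
\end{itemize}

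\subsection{Related Works}

The GFA of parallel dynamics goes back to Gardner, Derrida and Mottishaw \cite{GDM}. The calculation of \cite{MTSKC} has been extended to the model without diagonal terms \cite{SK} and to sequential retrieval \cite{MSM}. These are non-rigorous descriptions of typical behaviour. Rigorous work on dense models includes energy barriers \cite{Newman}, mixed memories \cite{Gayrard}, and convergence under interference bounds \cite{Gaikwad}. Sumedha and Singh \cite{SS} use large deviations for the static landscape, and take the crosstalk to be Gaussian at extensive load.

The idea of obtaining mean-field dynamics as the unique zero of an annealed rate function is due to Ben Arous and Guionnet \cite{BG95,BG97}. Grunwald \cite{Grunwald} treated Glauber dynamics, and Moynot and Samuelides \cite{MS} treated asymmetric networks in discrete time. These works have independent couplings and dynamical noise. State evolution for Gaussian tensors is proved in \cite{EMS}. Our model has no dynamical noise, and its Hebbian couplings are dependent in a way that changes the rate function. A comparable competition between a Gaussian strategy and a localized one is known for the top eigenvalue of sub-Gaussian Wigner matrices \cite{AGH,CDG}. Our upper bound uses Csisz\'ar's entropy method \cite{Csiszar}. We know of no earlier large deviation principle for the dynamics of dense associative memory at load of order $N^{n-1}$.

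\section{Preliminaries}

\subsection{Notations}

Fix $n\ge3$, $p=n-1\ge2$, and a horizon $T\ge1$. A trajectory is an element $\sigma=(\sigma_0,\dots,\sigma_T)$ of $\cS=\{\pm1\}^{T+1}$. Vectors in $\R^T$ and $T\times T$ matrices are indexed by $0,\dots,T-1$. In vector expressions, $\sigma$ stands for its first $T$ entries. Entrywise products and powers are denoted by $\circ$.

The centred Gaussian law with possibly singular covariance $R$ is $\gamma_R$, and $|x|_R^2=x^\top R^+x$, where $R^+$ is the pseudo-inverse. The law on $\{\pm1\}$ with mean $s$ is $\kappa_s$, and $\kappa=\kappa_0^{\otimes\mathbb N}$. Relative entropy is written $\KL$, and $\iota(s)=\KL(\kappa_s\|\kappa_0)\ge s^2/2$.

\subsection{Dense Associative Memory}

The patterns $\xi^1,\dots,\xi^M\in\{\pm1\}^N$ have independent fair entries, and $M/N^p\to\alpha\in(0,\infty)$. All units are updated in parallel by
\begin{equation}\label{eq:rule}
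h_i^{(t+1)}=\sgn\Big[\sum_{\mu=1}^M\xi_i^\mu f_N\Big(\sum_{j\ne i}\xi_j^\mu h_j^{(t)}\Big)\Big],
\qquad f_N(x)=N^{-p/2}\varphi_N(x/\sqrt N).
\end{equation}
Here $\varphi_N$ is a monic polynomial of degree $p$ whose coefficients converge to those of $\varphi$. The convention for $\sgn 0$ plays no role. Three choices are of interest.
\begin{itemize}
\item The rule analysed in \cite{MTSKC} has $\varphi_N(x)=x^p$.
\item The exact energy-difference rule of \cite{KH} has $f_N(x)=[(x+1)^n-(x-1)^n]/(2nN^p)$. Again $\varphi(x)=x^p$.
\item The distinct-index model of \cite{Gardner,AA,SK} has $f_N=N^{-p}P_p$, where $P_0=1$, $P_1=x$ and $P_{k+1}=xP_k-k(N-k)P_{k-1}$. Then $\varphi$ is the Hermite polynomial $\mathrm{He}_p$.
\end{itemize}

The recalled pattern is $\xi^1$. Put $\sigma_{i,t}=\xi_i^1h_i^{(t)}$. The signs $\sigma_{i,0}$ are independent of each other and of the patterns, with law $p_0=\kappa_{m^{(0)}}$, where $m^{(0)}\in[-1,1]$. We study the empirical law
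\[
\hat\nu_N=\frac1N\sum_{i=1}^N\delta_{(\sigma_{i,0},\dots,\sigma_{i,T})}.
\]
It determines the overlaps with $\xi^1$ and all multi-time correlations. The probability $\PP$ is over the patterns and the initial state.

\subsection{The Effective Process}

For a law $\nu$ on $\cS$, define
\[
m_t=\E_\nu\sigma_t,\quad C_{ts}=\E_\nu\sigma_t\sigma_s,\quad
R_{ts}=\alpha\E[\varphi(X_t)\varphi(X_s)],\quad D_{ts}=\alpha\E[\varphi'(X_t)\varphi'(X_s)],
\]
where $X\sim\gamma_C$. Both $R_{ts}$ and $D_{ts}$ are polynomials in $C_{ts}$, and $R_{tt}>0$. If $c\in\ker R$, then $\sum_tc_t\varphi(x_t)$ vanishes on $\ran C$, and so does its top homogeneous part. Hence
\begin{equation}\label{eq:range}
x\in\ran C\quad\Longrightarrow\quad x^{\circ p}\in\ran R .
\end{equation}
In particular, $R$ is invertible whenever $C$ is.

The \emph{effective process} is
\begin{equation}\label{eq:eff}
\sigma_{t+1}=\sgn\Big(m_t^p+\sum_{s<t}D_{ts}G_{ts}\sigma_s+y_t\Big),\qquad(\sigma_0,y)\sim p_0\otimes\gamma_R .
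\end{equation}
Here $m,R,D$ are computed from the law of the process itself. The response $G_{ts}$ is the derivative of $\E\sigma_t$ under a shift of $y_s$, with all coefficients held fixed. Equivalently, $G_{ts}=\E[\sigma_t(R^{-1}y)_s]$.

These equations determine a unique law $\nu^*$ by recursion in $t$. Indeed, if $R$ is invertible on times $<t$, then every value of $(\sigma_1,\dots,\sigma_t)$ has positive probability given $\sigma_0$. So $C$, and hence $R$, is invertible on times $\le t$.

For $\varphi(x)=x^p$, Wick's formula gives $\E[X_t^\ell X_s^\ell]=\sum_kA(\ell,k)C_{ts}^k$, with the pairing numbers $A(\ell,k)$ of \cite{MTSKC}. Thus \eqref{eq:eff} is the process in their Proposition~1, after multiplying the state by $\xi$ and dividing the field by $n$.

\section{Analysis}

We first prescribe a path, and then estimate the probability that the patterns produce it.

\subsection{Path Probability}

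Fix trajectories $\sigma_1,\dots,\sigma_N\in\cS$ with empirical law $\nu_N$. The signs $\eta_i^\mu=\xi_i^1\xi_i^\mu$, $\mu\ge2$, are independent and fair. Along the prescribed path, the local field times $\xi_i^1$ is
\[
u_{i,t}=f_N\Big(\sum_{j\ne i}\sigma_{j,t}\Big)+\sum_{\mu\ge2}Y_{i,t}^\mu,
\qquad Y_{i,t}^\mu=\eta_i^\mu f_N\Big(\sum_{j\ne i}\eta_j^\mu\sigma_{j,t}\Big).
\]
If $\nu_N\to\nu$, the first term tends to $m_t^p$ uniformly in $i$.

Let $\cE$ be the event that $\sigma_{i,t+1}u_{i,t}\ge0$ for all $i$ and all $t<T$. Let $\cE^\circ$ be the same event with strict inequalities. Counting the paths with empirical law $\nu_N$ gives
\begin{equation}\label{eq:path}
e^{-NI_0(\nu_N)-o(N)}\,\PP(\cE^\circ)\le\PP(\hat\nu_N=\nu_N)\le e^{-NI_0(\nu_N)}\,\PP(\cE),
\qquad I_0(\nu)=\sum_\sigma\nu(\sigma)\log\frac{\nu(\sigma)}{p_0(\sigma_0)} .
\end{equation}

\subsection{Crosstalk of Regular Patterns}

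Partition the units into \emph{classes} indexed by a fixed finite set $\cT$, so that all units of class $\tau$ have the same trajectory $\sigma(\tau)$. Suppose that the class sizes satisfy $N_\tau/N\to\pi_\tau$, and let $\nu$ be the law of $\sigma(\tau)$ under $\pi$.

Let $S_\tau^\mu$ be the sum of $\eta_i^\mu$ over class $\tau$, and put $x_t^\mu=\sum_\tau\sigma_t(\tau)S_\tau^\mu$. Since $\eta_i^\mu\sigma_{i,t}=\pm1$, we have exactly
\begin{equation}\label{eq:affine}
Y_{i,t}^\mu=\eta_i^\mu a_t^\mu-\sigma_{i,t}b_t^\mu,\qquad
a_t^\mu=\frac{f_N(x_t^\mu+1)+f_N(x_t^\mu-1)}2,\quad
b_t^\mu=\frac{f_N(x_t^\mu+1)-f_N(x_t^\mu-1)}2 .
\end{equation}
So the fields are affine in the patterns once the class sums are given. With $\varrho_\mu=(\sqrt N+\max_\tau|S_\tau^\mu|)/N$,
\begin{equation}\label{eq:size}
|a^\mu|=O(\varrho_\mu^p),\qquad|b^\mu|=O(\varrho_\mu^{p-1}/N).
\end{equation}

Call a pattern \emph{regular} if $\max_\tau|S_\tau^\mu|\le N^{9/16}$. By Hoeffding's inequality, a pattern is irregular with probability at most $2|\cT|e^{-N^{1/8}/2}$. A regular pattern has $|a^\mu|=O(N^{-7p/16})$.

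For $\lambda,w\in L^2(\pi;\R^T)$, define
\begin{equation}\label{eq:J}
\cV_\pi(\lambda)=\E_\pi[\lambda^\top R\lambda]+\sum_{t,s}D_{ts}\,\E_\pi[\sigma_t\lambda_s]\,\E_\pi[\sigma_s\lambda_t],
\qquad J_\pi(w)=\sup_\lambda\Big\{\E_\pi[\lambda\cdot w]-\tfrac12\cV_\pi(\lambda)\Big\}.
\end{equation}
Up to the normalization of the field, $-\cV/2$ is the term $\Omega$ in Lemma~1 of \cite{MTSKC}. When $\cT=\cS$ we write $\cV_\nu$ and $J_\nu$.

In the next two lemmas, we take $M'$ independent patterns, each conditioned to be regular, with $M'/N^p\to\alpha$. Let $v_i=\sum_\mu Y_i^\mu\in\R^T$ be their crosstalk, let $\bar v_\tau$ be its average over class $\tau$, and let $W=\sum_\mu a^\mu(a^\mu)^\top$. Both $\bar v$ and $W$ are functions of the class sums.

\begin{lemma}\label{lem:means}
The vector $(\bar v_\tau)_{\pi_\tau>0}$ satisfies a large deviation principle with speed $N$ and good rate function $J_\pi$. Moreover, there are $\delta_N\to0$ and $c>0$ such that $\PP(\|W-R\|>\delta_N)=O(e^{-cN^{5/4}})$.
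\end{lemma}

\begin{lemma}\label{lem:box}
Suppose that every $\pi_\tau$ is positive. Let $B\subset\R^T$ be a bounded open cube centred at $0$, in any orthonormal basis. For every $w$,
\[
\liminf_{N\to\infty}\frac1N\log\PP\big(v_i\in w_{\tau(i)}+B\text{ for all }i\big)\ge-J_\pi(w)+\log\gamma_R(B).
\]
\end{lemma}

The proofs are in Appendices \ref{app:means} and \ref{app:box}. Lemma~\ref{lem:box} controls every unit, with no exceptional fraction. This is needed at zero temperature, where one wrong sign destroys the prescribed path.

\subsection{Rate Function}

\begin{definition}\label{def:I}
A pair $(Q,w)$ consists of a function $w\in L^2(\nu;\R^T)$ and a law $Q$ of $(\sigma,\eps,z)\in\cS\times\{\pm1\}^{\mathbb N}\times\R^T$. Put
\[
q^k=\E_Q[\eps_k\sigma]\in\R^T,\qquad A=\sum_{k\ge1}\eps_k(q^k)^{\circ p},\qquad u=m^{\circ p}+w(\sigma)+z+A .
\]
The pair is \emph{admissible} for $\nu$ if $\sigma\sim\nu$, $\E_Q[z\mid\sigma]=0$, $\sum_k|q^k|^2<\infty$, and $\sigma_{t+1}u_t>0$ almost surely for all $t<T$. Write $Q_\sigma$ for the conditional law of $(\eps,z)$, and set
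\begin{equation}\label{eq:cost}
\cost(Q,w)=I_0(\nu)+J_\nu(w)+\sum_\sigma\nu(\sigma)\KL(Q_\sigma\|\kappa\otimes\gamma_R).
\end{equation}
The \emph{rate function} $I(\nu)$ is the infimum of the cost over admissible pairs. The \emph{Gaussian rate function} $\IG(\nu)\ge I(\nu)$ is the infimum over those admissible pairs in which $\eps$ has law $\kappa$ and is independent of $(\sigma,z)$, so that $A=0$.
\end{definition}

The series $A$ converges uniformly because $p\ge2$. The variable $\eps_k$ is the entry of the $k$-th condensed pattern at a typical unit, and $q^k$ is the overlap of that pattern with the path. The variables $w$ and $z$ are the class mean and the fluctuation of the remaining crosstalk.

The next lemma puts the cost in a causal form. For $\lambda\in L^2(\nu;\R^T)$, let $K_{ts}=\E_\nu[\sigma_t\lambda_s]$ and $\cL\lambda=R\lambda+(D\circ K)\sigma$. Then $\cL$ is self-adjoint and $\cV_\nu(\lambda)=\E_\nu[\lambda\cdot\cL\lambda]$.

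\begin{lemma}\label{lem:causal}
Suppose that $C$ is invertible. Then $\cL\ge c\,\mathrm{Id}$, where $c>0$ is locally uniform in $C$.

Let $(Q,w)$ be admissible with finite cost. Let $\Gamma$ minimize $\E_\nu|w-\Gamma\sigma|_R^2$ among matrices with $\Gamma_{ts}=0$ for $s>t$. Put
\[
\lambda=R^{-1}(w-\Gamma\sigma),\qquad\lambda_*=\cL^{-1}w,\qquad y=z+w-\Gamma\sigma .
\]
Then $K_{ts}=0$ for $t\le s$, and
\begin{equation}\label{eq:causal}
\cost(Q,w)=H+\tfrac12\cV_\nu(\lambda_*-\lambda),\qquad
H=\KL\big(\law(\sigma_0,\eps,y)\,\|\,p_0\otimes\kappa\otimes\gamma_R\big).
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:zero}.

\section{Main Results}

Let $\mathcal N$ be the event that $|N^{-1}\xi^\mu\cdot h^{(t)}|\le N^{-1/4}$ for all $\mu\ge2$ and $t<T$. On this event, no non-recalled pattern condenses. Below, $\nu_N$ ranges over laws on $\cS$ whose weights are multiples of $1/N$.

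\begin{theorem}\label{thm:ldp}
Let $n\ge3$, $\alpha>0$ and $T\ge1$. If $\nu_N\to\nu$, then
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}\frac1N\log\PP(\hat\nu_N=\nu_N)\le-I(\nu).
\end{equation}
If in addition $\supp\nu_N=\supp\nu$, then
\begin{equation}\label{eq:local}
\lim_{N\to\infty}\frac1N\log\PP(\hat\nu_N=\nu_N)=-I(\nu).
\end{equation}
The function $I$ is nonnegative and lower semicontinuous, and the infimum defining it is attained when finite. Consequently, $\hat\nu_N$ satisfies a large deviation principle with speed $N$ and good rate function $I$.

Statements \eqref{eq:upper} and \eqref{eq:local} hold with $\IG$ in place of $I$ if the event is intersected with $\mathcal N$.
\end{theorem}

\begin{theorem}\label{thm:zero}
There are $c_0,c_1>0$, depending only on $\varphi,\alpha,T,m^{(0)}$, with the following properties.
\begin{enumerate}
\item[(i)] $I(\nu)=0$ if and only if $\nu=\nu^*$.
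\item[(ii)] If $I(\nu)<c_0$, then every minimizing pair has $q^k=0$ for all $k$, and $I(\nu)=\IG(\nu)$. The set $\{I<c_0\}$ contains a neighbourhood of $\nu^*$ among the laws supported on $\supp\nu^*$.
\item[(iii)] $I(\nu)\ge c_1\|\nu-\nu^*\|_1^2$ for every $\nu$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices \ref{app:ldp} and \ref{app:zero}. Together, the theorems give
\[
\PP\big(\|\hat\nu_N-\nu^*\|_1\ge\delta\big)\le e^{-c_1\delta^2N+o(N)}\qquad\text{for every }\delta>0 .
\]
Hence the overlaps and correlations converge almost surely to the values in Proposition~1 of \cite{MTSKC}, with no self-averaging assumption. Since $M$ is polynomial in $N$, a union bound gives this convergence simultaneously for the recall of all $M$ patterns, each from its own random initial state.

\section{Discussion}

\subsection{Retrieval Failure at Low Load}

The agreement of $I$ and $\IG$ is only local. Start the network at the stored pattern, so that $m^{(0)}=1$, and take $T=1$. For $0<\delta<1/2$, Theorem~\ref{thm:ldp} gives
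\[
e(\alpha,\delta):=-\lim_{N\to\infty}\frac1N\log\PP(\text{at least $\delta N$ units flip})=\min\{I(\nu):\nu(\sigma_1=-1)\ge\delta\}.
\]
Let $e_{\mathrm G}(\alpha,\delta)$ be the corresponding infimum of $\IG$. Put $b_\varphi=\E[\varphi(X_0)^2+\varphi'(X_0)^2]$.

\begin{corollary}\label{cor:low}
For every $n\ge3$,
\[
e_{\mathrm G}(\alpha,\delta)\ge\frac{\delta}{2b_\varphi\alpha}-\log2,
\qquad
\limsup_{\alpha\to0}e(\alpha,\delta)\le\big(\lfloor(1-2\delta)^{-p}\rfloor+1\big)\log2 .
\]
For $n=3$,
\[
\lim_{\delta\to0}\liminf_{\alpha\to0}e(\alpha,\delta)=\lim_{\delta\to0}\limsup_{\alpha\to0}e(\alpha,\delta)=\frac12 .
\]
\end{corollary}

The proof is in Appendix \ref{app:low}. Gaussian crosstalk predicts that lowering the load raises the error exponent without limit. In the actual model the exponent stays bounded, because a few other patterns may happen to resemble the recalled one. For $n=3$, the value $1/2$ is approached by $k\to\infty$ patterns, each with overlap about $k^{-1/2}$.

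\subsection{Connection to Related Analyses}

For a real source $\psi:\cS\to\R$ acting on every unit, Varadhan's lemma gives
\[
\lim_{N\to\infty}\frac1N\log\E\exp\Big(\sum_i\psi(\sigma_i)\Big)=\max_\nu\{\E_\nu\psi-I(\nu)\}.
\]
Every maximizer has $I(\nu)\le2\|\psi\|_\infty$. So for $\|\psi\|_\infty<c_0/2$ we may replace $I$ by $\IG$. In this sense, the second-order expansion of \cite{MTSKC} is exact for small extensive real sources. Corollary~\ref{cor:low} shows that it does not give the whole rate function.

Taking $\varphi=\mathrm{He}_p$ gives $R_{ts}=\alpha\,p!\,C_{ts}^p$. This yields the effective process of Sumikawa and Kabashima \cite{SK}, up to the normalization of the field.

Theorem~\ref{thm:ldp} also counts states. If $m^{(0)}=0$, then $2^N\PP(\hat\nu_N=\nu_N)$ is the expected number of initial states whose path has empirical law $\nu_N$. Because \eqref{eq:local} holds on every face of the simplex, we may impose $\sigma_T=\sigma_0$. Then $\log2-I(\nu)$ is the annealed exponent of the number of $T$-periodic states with statistics $\nu$.

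\section{Conclusion}

We have determined the annealed large deviations of parallel retrieval in dense associative memory. The effective process found by GFA is the unique history of zero cost. Histories close to it are produced by Gaussian crosstalk alone, while distant ones can be produced at much lower cost by condensed patterns.

The horizon is fixed throughout, and the constants depend on it. We therefore make no claim about the infinite-time storage capacity estimated numerically in \cite{MTSKC}. The quenched rate function and the case $n=2$ are also outside the scope of this paper.

\appendix
\section*{Appendices}

Besides the chain rule and data processing for relative entropy, we use the following standard facts.
\begin{itemize}
\item[(F1)] (G\"artner--Ellis \cite{DZ}.) Let $Z_N\in\R^d$. If $N^{-1}\log\E e^{N\lambda\cdot Z_N}$ converges for all $\lambda$ to a finite differentiable function, then $Z_N$ is exponentially tight and satisfies a large deviation principle. The good rate function is the Legendre transform of the limit.
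\item[(F2)] (Donsker--Varadhan \cite{DZ}.) $\KL(Q\|P)=\sup_F\{Q(F)-\log P(e^F)\}$ over bounded measurable $F$. On the product of a finite set and $\R^T$, smooth compactly supported $F$ suffice.
\item[(F3)] (Anderson \cite{Anderson}.) If $\chi\ge0$ is even, log-concave, continuous and compactly supported, and $0\le W'\le W$, then $\gamma_{W'}(\chi)\ge\gamma_W(\chi)$.
\item[(F4)] (Negative association \cite{JP}.) If $(\eta_i)$ is a uniform permutation of a fixed vector and the $c_i$ all have the same sign, then $\E e^{\sum c_i\eta_i}\le\prod_i\E e^{c_i\eta_i}$.
\item[(F5)] (Change of variables.) Suppose that $(\eps,z)$ has finite entropy relative to $\kappa\otimes\gamma_R$. Let $z'=\beta z+g(\eps)$, where $\beta>0$ and $g$ is bounded with values in $\ran R$. Replacing $z$ by $z'$ changes the entropy by $\frac12\E(|z'|_R^2-|z|_R^2)-(\operatorname{rank}R)\log\beta$.
\end{itemize}

\section{Proof of Lemma \ref{lem:means}}\label{app:means}

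Fix $\lambda$ vanishing where $\pi_\tau=0$. For one pattern, put
\[
\zeta_N=N^{(p-1)/2}\sum_i\lambda_{\tau(i)}\cdot Y_i
=N^{(p-1)/2}\sum_{\tau,t}\lambda_{\tau,t}\big(S_\tau a_t-N_\tau\sigma_t(\tau)b_t\big).
\]
This is a polynomial of degree at most $p+1$ in the variables $S_\tau/\sqrt N$, with convergent coefficients. Before conditioning, $\E\zeta_N=0$, because $\E Y_i=0$.

The variables $S_\tau/\sqrt N$ converge, with all moments, to independent centred Gaussians $g_\tau$ of variance $\pi_\tau$. Put $X_t=\sum_\tau\sigma_t(\tau)g_\tau$ and $\Lambda_t=\sum_\tau\lambda_{\tau,t}g_\tau$. Then $\zeta_N$ converges, with all moments, to
\begin{equation}\label{eq:zeta}
\zeta=\sum_t\big(\Lambda_t\varphi(X_t)-\E[\Lambda_tX_t]\varphi'(X_t)\big).
\end{equation}
By two Gaussian integrations by parts, the expected product of the $t$-th and $s$-th summands is
\[
\E[\Lambda_t\Lambda_s]\,\E[\varphi(X_t)\varphi(X_s)]+\E[\Lambda_tX_s]\,\E[\Lambda_sX_t]\,\E[\varphi'(X_t)\varphi'(X_s)].
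\]
Therefore $\alpha\E\zeta^2=\cV_\pi(\lambda)$.

Conditioning on regularity changes each moment by less than any power of $1/N$. It also gives $|\zeta_N|=O(N^{(p+1)/16})=o(N^{(p-1)/2})$. Taylor expansion now yields
\[
\frac{M'}N\log\E\exp\big(N^{-(p-1)/2}\zeta_N\big)\longrightarrow\tfrac12\cV_\pi(\lambda).
\]
Apply (F1) to $(N_\tau\bar v_\tau/N)_\tau$, and divide by $N_\tau/N\to\pi_\tau$. This proves the first claim.

The same moment convergence gives $\E W\to R$. Each entry of $W$ is a sum of $O(N^p)$ independent terms of size $O(N^{-7p/8})$. By Hoeffding's inequality, it deviates from its mean by more than $N^{-1/8}$ with probability at most $2\exp(-cN^{(3p-1)/4})$. Since $p\ge2$, the second claim follows. \qed

\section{Proof of Lemma \ref{lem:box}}\label{app:box}

\subsection{Revealing One Unit at a Time}\label{app:reveal}

Condition on class sums with $\|W-R\|\le\delta_N$. The restrictions of the patterns to the classes are then independent, and each is uniform given its sum. Enumerate one class as $1,\dots,N_\tau$. Let $s_i^\mu$ be the average of $\eta_j^\mu$ over $j\ge i$ in this class. Given the pattern entries at the earlier units, the $\eta_i^\mu$ are independent in $\mu$, with means $s_i^\mu$.

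With sums over the regular patterns, put
\[
U_i=v_i-\bar v_\tau=\sum_\mu(\eta_i^\mu-s_1^\mu)a^\mu,\qquad
e_i=\sum_\mu(\eta_i^\mu-s_i^\mu)a^\mu,\qquad
d_i=\frac{\sum_{j\ge i}U_j}{N_\tau-i+1}.
\]
Then $U_i=e_i+d_i$, $d_1=0$, and $d_{i+1}=d_i-e_i/(N_\tau-i)$. This gives the classical Helmert decomposition
\begin{equation}\label{eq:helmert}
U_i=e_i-\sum_{j<i}\frac{e_j}{N_\tau-j}.
\end{equation}
Given the past, $e_i$ is a sum of independent centred vectors, with covariance
\[
W_i=\sum_\mu\big(1-(s_i^\mu)^2\big)a^\mu(a^\mu)^\top\le W .
\]
Replace the summands one by one by Gaussians with the same covariance, as in Lindeberg's method. For every $F$ with bounded third derivatives, this gives
\begin{equation}\label{eq:lind}
\big|\E[F(e_i)\mid\text{past}]-\gamma_{W_i}(F)\big|=O\Big(\sum_\mu|a^\mu|^3\Big)=O(N^{-7/8}),
\end{equation}
uniformly in $i$, in the past and in the class sums.

\subsection{The Tilted Measure}

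Choose a smooth, even, log-concave $\chi$ with $0\le\chi\le1$, $\chi(0)>0$ and compact support in $B$. Products of one-dimensional bumps show that $\gamma_R(\chi)$ can be arbitrarily close to $\gamma_R(B)$. Choose $\theta>0$ so that the closed $2\theta$-neighbourhood of $\supp\chi$ lies in $B$.

By Lemma~\ref{lem:means}, with probability at least $e^{-NJ_\pi(w)-o(N)}$ the class sums satisfy $\|W-R\|\le\delta_N$ and $|\bar v_\tau-w_\tau|<\theta$ for all $\tau$. Fix such sums and one class.

Let $L$ be a large constant. Put $\chi_i=\chi$ if $N_\tau-i>L$, and $\chi_i(x)=\chi(L^2x)$ otherwise. In both cases $\supp\chi_i\subset\supp\chi$. By \eqref{eq:lind} and (F3),
\[
Z_i:=\E[\chi_i(e_i)\mid\text{past}]\ge\gamma_R(\chi_i)-o(1),
\]
and $\gamma_R(\chi_i)>0$. Define a probability $\PP'$ by the density $\prod_i\chi_i(e_i)/Z_i$.

Under $\PP'$ we have $e_i\in\supp\chi_i$. The conditional mean of $e_i$ is $O(N^{-7/8})$, by \eqref{eq:lind} applied to the odd function $x\chi_i(x)$. We split the sum in \eqref{eq:helmert} into three parts.
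\begin{itemize}
\item The terms with $N_\tau-j\le L$ contribute $O(1/L)$.
\item The conditional means of the other terms contribute $O(N^{-7/8}\log N)$.
\item What remains is a martingale with total variance $O(\sum_{r>L}r^{-2})=O(1/L)$.
\end{itemize}
By the maximal inequality, for large $L$ and then large $N$, we have $\max_i|d_i|\le\theta$ with $\PP'$-probability at least $1/2$. On this event, $v_i\in w_\tau+B$ throughout the class.

Since $\chi_i\le1$, the untilted probability of this event is at least
\[
\tfrac12\prod_i\inf Z_i\ge c_L\big(\gamma_R(\chi)-o(1)\big)^{N_\tau},\qquad c_L>0 .
\]
Multiply over the independent classes, and let $\gamma_R(\chi)\uparrow\gamma_R(B)$. \qed

\section{Proof of Theorem \ref{thm:ldp}}\label{app:ldp}

\subsection{Upper Bound}

Take $\cT=\cS$. Suppose that $N^{-1}\log\PP(\cE)\to-\ell>-\infty$ along a subsequence. We construct an admissible pair with
\begin{equation}\label{eq:goal}
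J_\nu(w)+\sum_\sigma\nu(\sigma)\KL(Q_\sigma\|\kappa\otimes\gamma_R)\le\ell .
\end{equation}
By \eqref{eq:path}, this proves \eqref{eq:upper}. We pass to further subsequences without comment.

\paragraph{Step 1: the irregular patterns.}
A union bound shows that more than $N^{15/16}$ patterns are irregular with probability at most $e^{-cN^{17/16}}$. Call the list of irregular indices, together with their class sums, the \emph{profile}. There are $e^{o(N)}$ profiles of length at most $N^{15/16}$. So we can fix one, of length $k_N\le N^{15/16}$, such that
\[
\PP(\text{profile})=e^{-N\ell_0+o(N)},\qquad\PP(\cE\mid\text{profile})=e^{-N\ell_1+o(N)},\qquad\ell_0+\ell_1=\ell .
\]
Number its patterns $k=1,\dots,k_N$ in decreasing order of $\varrho_k$. Put $s_\sigma^k=S_\sigma^k/N_\sigma$ for nonempty classes. Chernoff's bound gives $\PP(\text{profile})\le\exp(-\sum_{k,\sigma}N_\sigma\iota(s_\sigma^k))$. Since $\iota(s)\ge s^2/2$ and $\varrho_k\le2\max_\sigma|S_\sigma^k|/N$, it follows that
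\begin{equation}\label{eq:l2}
\sum_k\varrho_k^2=O(1),\qquad\varrho_k^2=O(1/k).
\end{equation}

We may assume that $k_N$ is constant or tends to infinity. In the first case, we use only the existing indices below, and append independent fair signs to $\eps$ at the end. By a diagonal argument, $s_\sigma^k\to\bar s_\sigma^k$ for each $k$ and each $\sigma\in\supp\nu$. Then $x^k/N\to q^k:=\sum_\sigma\nu(\sigma)\bar s_\sigma^k\sigma$, and $a^k\to(q^k)^{\circ p}$. Fatou's lemma gives $\sum_k|q^k|^2<\infty$ and
\begin{equation}\label{eq:l0}
\sum_\sigma\nu(\sigma)\sum_k\iota(\bar s_\sigma^k)\le\ell_0 .
\end{equation}

\paragraph{Step 2: the regular class sums.}
Given the profile, Lemma~\ref{lem:means} applies to the other patterns. At a cost negligible compared with $e^{-N\ell_1}$, we may require that $\|W-R\|\le\delta_N$ and that $\bar v$ lie in a fixed compact set. Cover that set by polynomially many balls of radius $1/N$, and choose the ball that contributes most to $\cE$. Its centre converges to some $w$.

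By Lemma~\ref{lem:means} and lower semicontinuity, $J_\nu(w)<\infty$, and the ball has probability at most $e^{-NJ_\nu(w)+o(N)}$. Hence there are values $S$ of all the class sums such that $\bar v\to w$, $\|W-R\|\le\delta_N$, and
\[
P_S(\cE)\ge e^{-N\ell_2-o(N)},\qquad\ell_2=\ell_1-J_\nu(w).
\]
Here $P_S$ is the conditional law given $S$.

Put $\tilde P=P_S(\,\cdot\mid\cE)$. Then $\KL(\tilde P\|P_S)\le N\ell_2+o(N)$. The law $\tilde P$ is invariant under permutations of the units within each class.

\paragraph{Step 3: a moment bound.}
For a set $\mathcal J$ of patterns, put $U_i^{\mathcal J}=\sum_{\mu\in\mathcal J}(\eta_i^\mu-S_{\sigma_i}^\mu/N_{\sigma_i})a^\mu$ and $\beta=\sum_{\mu\in\mathcal J}|a^\mu|^2$. Let $c\in\R^N$. Separate its positive and negative entries by Cauchy--Schwarz, and apply (F4) and Hoeffding's lemma. This gives
\[
E_S\exp\Big(\sum_ic_iU_{i,t}^{\mathcal J}\Big)\le e^{\beta|c|^2}.
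\]
If $\beta>0$, integrate over independent centred Gaussian $c_i$ of variance $1/(4\beta)$. We obtain $E_S\exp(\sum_i(U_{i,t}^{\mathcal J})^2/(8\beta))\le2^{N/2}$. By (F2) and exchangeability,
\begin{equation}\label{eq:moment}
\tilde E|U_i^{\mathcal J}|^2=O(\beta)\qquad\text{whenever }\sigma_i\in\supp\nu .
\end{equation}

\paragraph{Step 4: the limiting pair.}
Let $i$ be in class $\sigma\in\supp\nu$, and let $U_i$ refer to the regular patterns, as in Appendix~\ref{app:reveal}. By \eqref{eq:moment}, $\tilde E|U_i|^2=O(1)$. Also $\tilde EU_i=0$, because the $U_j$ in a class are exchangeable and sum to zero. So the $\tilde P$-law of $((\eta_i^k)_k,U_i)$ converges weakly to some $Q_\sigma$. Under $Q_\sigma$ we have $\E z=0$ and $\E\eps_k=\bar s_\sigma^k$. Let $Q$ have marginal $\nu$ and conditional laws $Q_\sigma$. Then $\E_Q[\eps_k\sigma]=q^k$.

By \eqref{eq:affine}, \eqref{eq:size}, \eqref{eq:l2} and \eqref{eq:moment}, the irregular patterns beyond the first $k_0$ satisfy
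\[
\tilde E\Big|\sum_{k>k_0}Y_i^k\Big|
=O\Big(\Big(\sum_{k>k_0}\varrho_k^4\Big)^{1/2}+\sum_{k>k_0}\varrho_k^3+\frac{k_N}N\Big)=O(k_0^{-1/2})+o(1).
\]
The three terms come from the fluctuation of $\eta_i^ka^k$, from its class mean, and from $b^k$. Since $\cE$ holds under $\tilde P$, weak convergence gives
\[
\E_{Q_\sigma}\Big[\sigma_{t+1}\Big(m_t^p+w_t(\sigma)+z_t+\sum_{k\le k_0}\eps_k(q_t^k)^p\Big)\Big]_-=O(k_0^{-1/2}),
\]
where $[\,\cdot\,]_-$ is the negative part. Letting $k_0\to\infty$ shows that $\sigma_{t+1}u_t\ge0$ almost surely under $Q$.

\paragraph{Step 5: the entropy.}
Reveal the units class by class. For each $\sigma\in\supp\nu$, take a smooth compactly supported function $F_\sigma(\eps_1,\dots,\eps_{k_0},z)$. Put $F_i=F_{\sigma_i}(\eta_i^1,\dots,\eta_i^{k_0},e_i)$. The chain rule and (F2) give
\begin{equation}\label{eq:chain}
\KL(\tilde P\|P_S)\ge\sum_{i:\,\sigma_i\in\supp\nu}\tilde E\Big[F_i-\log E_S[e^{F_i}\mid\text{past}]\Big].
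\end{equation}
The summands are bounded. We may therefore ignore the $O(\sqrt N)$ units for which the number $r$ of unrevealed units in the class is less than $\sqrt N$.

Exchangeable variables with zero sum have nonpositive correlations. Hence
\[
\tilde E|e_i-U_i|^2=\tilde E|d_i|^2=O(1/r),\qquad\tilde E(s_i^\mu-s_1^\mu)^2\le1/r .
\]
Regular patterns have $(s_1^\mu)^2=O(N^{-7/8})$. Thus $\tilde E\|W_i-W\|\le(1/r+O(N^{-7/8}))\tr W\to0$.

Under $P_S$ and given the past, the signs $\eta_i^1,\dots,\eta_i^{k_0}$ are independent of each other and of $e_i$. Let $\kappa^\sigma=\bigotimes_k\kappa_{\bar s_\sigma^k}$. By \eqref{eq:lind} and the bounds above, the summands of \eqref{eq:chain} in class $\sigma$ converge uniformly to
\[
Q_\sigma(F_\sigma)-\log(\kappa^\sigma\otimes\gamma_R)(e^{F_\sigma}).
\]
Taking suprema over the $F_\sigma$ and over $k_0$ gives $\sum_\sigma\nu(\sigma)\KL(Q_\sigma\|\kappa^\sigma\otimes\gamma_R)\le\ell_2$.

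Since $\eps_k$ has mean $\bar s_\sigma^k$ under $Q_\sigma$,
\[
\KL(Q_\sigma\|\kappa\otimes\gamma_R)=\KL(Q_\sigma\|\kappa^\sigma\otimes\gamma_R)+\sum_k\iota(\bar s_\sigma^k).
\]
This holds first for finitely many signs, and then in general by monotone convergence. With \eqref{eq:l0}, it proves \eqref{eq:goal}. Finally, $Q_\sigma\ll\kappa\otimes\gamma_R$ and $R_{tt}>0$. So $u_t\ne0$ almost surely, and the pair is admissible.

\subsection{Lower Bound}

Let $\supp\nu_N=\supp\nu$, and let $(Q,w)$ be admissible with finite cost.

\paragraph{Step 1: a uniform margin.}
Each $q^k$ is orthogonal to $\ker C$. So $A\in\ran R$, by \eqref{eq:range}. For small $\theta>0$, replace $z$ by
\[
(1-\theta)z-\theta\big(A-\E[A\mid\sigma]\big).
\]
This preserves $w$, the $q^k$, and the condition $\E[z\mid\sigma]=0$. It turns $u$ into $(1-\theta)u+\theta\E[u\mid\sigma]$. Since $\cS$ is finite, $\sigma_{t+1}u_t$ is now bounded below by a positive constant. By (F5), the change of cost tends to zero with $\theta$.

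With this margin fixed, make three more changes. First discard the $\eps_k$ with $k>k_0$. Next condition each $Q_\sigma$ on $|z|\le L$. Finally recentre $z$ given $\sigma$. For large $k_0$ and $L$, the field $u$ changes by a uniformly small amount. The first and third changes do not increase the entropy, and the second changes it by $o(1)$ as $L\to\infty$.

We may therefore assume that there are $k_0<\infty$ signs, that $z$ is bounded, and that $\sigma_{t+1}u_t\ge\delta>0$.

\paragraph{Step 2: discretization.}
Work in an orthonormal eigenbasis of $R$, and let $B=(-\rho/2,\rho/2)^T$. Round $z$ to the nearest point $c$ of the lattice of mesh $\rho$ in $\ran R$. Let $\pi$ be the law of $\tau=(\sigma,\eps,c)$ under $Q$, and let $\cT$ be its finite support. Put
\[
w'_\tau=w(\sigma)+c-\E[c\mid\sigma],\qquad\text{where }|\E[c\mid\sigma]|\le\rho\sqrt T .
\]
In \eqref{eq:J}, write $\lambda=\lambda'+\lambda''$ with $\lambda'=\E[\lambda\mid\sigma]$. Then $\cV_\pi(\lambda)=\cV_\nu(\lambda')+\E[\lambda''^\top R\lambda'']$ and $\E[\lambda\cdot w']=\E[\lambda'\cdot w]+\E[\lambda''\cdot c]$. Therefore
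\begin{equation}\label{eq:split}
J_\pi(w')\le J_\nu(w)+\tfrac12\E|c|_R^2 .
\end{equation}

\paragraph{Step 3: counting.}
Fix class sizes $N_\tau$ that are compatible with $\nu_N$ and satisfy $N_\tau/N\to\pi_\tau$. The number of ways to give the units such labels, respecting their trajectories, is $\exp(-N\E\log\pi(\eps,c\mid\sigma)+o(N))$.

For each labelling, consider the following event.
\begin{itemize}
\item The first $k_0$ non-recalled patterns equal the $\eps$-labels.
\item All other non-recalled patterns are regular for this partition.
\item Their crosstalk satisfies $v_i\in w'_{\tau(i)}+B$ for every $i$.
\end{itemize}
These events are disjoint for different labellings. On each of them, $Y_i^k-\eps_k(i)(q^k)^{\circ p}\to0$ uniformly for $k\le k_0$. So each implies $\cE^\circ$, once $\rho$ is small compared with $\delta$ and $N$ is large.

The first requirement has probability $2^{-k_0N}$, and the second has probability tending to $1$. By Lemma~\ref{lem:box} and \eqref{eq:split},
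\[
\liminf\frac1N\log\PP(\cE^\circ)\ge-\E\log\frac{\pi(\eps,c\mid\sigma)}{2^{-k_0}e^{-|c|_R^2/2}\gamma_R(B)}-J_\nu(w).
\]
Because $c$ is bounded, $\gamma_R(c+B)\le e^{-|c|_R^2/2+O(\rho)}\gamma_R(B)$. By data processing, the right-hand side is thus at least
\[
-\sum_\sigma\nu(\sigma)\KL(Q_\sigma\|\kappa_0^{\otimes k_0}\otimes\gamma_R)-J_\nu(w)-O(\rho).
\]
Let $\rho\to0$, optimize over the pair, and use \eqref{eq:path}. Together with the upper bound, this proves \eqref{eq:local}.

\subsection{The Remaining Assertions}

Nonnegativity follows from \eqref{eq:local}. If $I(\nu)<\infty$, apply the construction of the upper bound to a sequence as in \eqref{eq:local}. It yields a pair of cost at most $I(\nu)$, so the infimum is attained.

Let $\nu^j\to\nu$ with $I(\nu^j)<\infty$. By \eqref{eq:local}, there are $N_j\to\infty$ and laws $\nu_{N_j}$ within $1/j$ of $\nu^j$ whose probability is at least $e^{-N_j(I(\nu^j)+1/j)}$. Then \eqref{eq:upper} gives $I(\nu)\le\liminf_jI(\nu^j)$. The large deviation principle follows, because the simplex is compact and $\hat\nu_N$ takes polynomially many values.

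Along a prescribed path, $\mathcal N$ is determined by the class sums. So the upper bound applies to $\cE\cap\mathcal N$, and it produces a pair with all $q^k=0$. Replacing $\eps$ by independent fair signs keeps this pair admissible and does not increase its cost. Conversely, for the pairs defining $\IG$ we can take $k_0=0$ in the lower bound. All non-recalled patterns are then regular, which implies $\mathcal N$ for large $N$. \qed

\section{Proofs of Lemma \ref{lem:causal} and Theorem \ref{thm:zero}}\label{app:zero}

\subsection{Proof of Lemma \ref{lem:causal}}

Write a general $\lambda$ as $\Theta\sigma+\lambda^\perp$, where $\Theta$ is a matrix and each coordinate of $\lambda^\perp$ is orthogonal to $\sigma_0,\dots,\sigma_{T-1}$. Then
\[
\cV_\nu(\lambda)=\cV_\nu(\Theta\sigma)+\E[(\lambda^\perp)^\top R\lambda^\perp].
\]
By \eqref{eq:zeta}, $\cV_\nu(\Theta\sigma)/\alpha$ is the second moment of a polynomial in $X\sim\gamma_C$ with top part $\sum_{t,s}\Theta_{ts}X_sX_t^p$. These monomials are distinct because $p\ge2$. So the form is positive definite in $\Theta$. It depends continuously on $C$, and $R$ is positive definite. This proves the first claim.

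The normal equations for $\Gamma$ say that $\E[\sigma_s\lambda_t]=0$ for $s\le t$. Hence $K$ is strictly lower triangular, $K_{ts}K_{st}=0$, and $\E[\lambda\cdot\Gamma\sigma]=0$. Since $w=R\lambda+\Gamma\sigma$, completing the square gives
\[
J_\nu(w)=\E[\lambda\cdot w]-\tfrac12\cV_\nu(\lambda)+\tfrac12\cV_\nu(\lambda_*-\lambda)
=\tfrac12\E[\lambda^\top R\lambda]+\tfrac12\cV_\nu(\lambda_*-\lambda).
\]
Also $y=z+R\lambda$ and $\E[z\mid\sigma]=0$. By (F5),
\[
\KL(Q_\sigma\|\kappa\otimes\gamma_R)+\tfrac12\lambda(\sigma)^\top R\lambda(\sigma)=\KL\big(\law(\eps,y\mid\sigma)\|\kappa\otimes\gamma_R\big).
\]
Admissibility implies
\begin{equation}\label{eq:rec}
\sigma_{t+1}=\sgn\big(m_t^p+(\Gamma\sigma)_t+y_t+A_t\big).
\end{equation}
Since $\Gamma$ is lower triangular, $\sigma$ is a function of $(\sigma_0,\eps,y)$. Thus the conditional laws of $(\eps,y)$ for different trajectories with the same $\sigma_0$ are mutually singular. Consequently,
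\[
I_0(\nu)+\sum_\sigma\nu(\sigma)\KL\big(\law(\eps,y\mid\sigma)\|\kappa\otimes\gamma_R\big)=H ,
\]
which proves \eqref{eq:causal}. \qed

\medskip
From $\E[y\mid\sigma]=R\lambda$ and $\cL\lambda_*=R\lambda+\Gamma\sigma$, we also obtain
\begin{equation}\label{eq:resp}
K_{ts}=\E_Q[\sigma_t(R^{-1}y)_s],\qquad(\Gamma-D\circ K)\sigma=\cL(\lambda_*-\lambda).
\end{equation}

\subsection{Proof of Theorem \ref{thm:zero}(i)}

By Theorem~\ref{thm:ldp}, $I$ has a zero $\nu$, attained by some pair. We show that $\nu=\nu^*$ by induction on $T$.

If $T=1$, then $C=(1)$. If $T\ge2$, the contraction principle shows that the law of $(\sigma_0,\dots,\sigma_{T-1})$ is a zero for horizon $T-1$. By induction it is the effective law. In both cases $C$ is invertible, so Lemma~\ref{lem:causal} gives $H=0$ and $\lambda=\lambda_*$.

Thus $\sigma_0$, $\eps$ and $y$ are independent, with laws $p_0$, $\kappa$ and $\gamma_R$. If $A_s=0$ for all $s<t$, then \eqref{eq:rec} makes $\sigma_t$ a function of $(\sigma_0,y)$. This gives $q_t^k=0$ for all $k$, and hence $A_t=0$. So $A=0$.

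By \eqref{eq:resp}, $K$ is the response function and $\Gamma=D\circ K$. Therefore \eqref{eq:rec} is \eqref{eq:eff}, and $\nu=\nu^*$. \qed

\subsection{Proof of Theorem \ref{thm:zero}(ii)}

Let $I=I(\nu)$ be small, and take a minimizing pair. By (i) and lower semicontinuity, $\nu$ is close to $\nu^*$. So $C^{-1}$, $R^{-1}$ and $\cL^{-1}$ are uniformly bounded. All constants below are uniform for such $\nu$.

By \eqref{eq:causal}, $H\le I$ and $\|\lambda_*-\lambda\|_{L^2(\nu)}=O(\sqrt I)$. Under the reference measure in $H$, the vector $\eps_ky$ has law $\gamma_R$. Data processing therefore gives
\begin{equation}\label{eq:epsy}
\tfrac12\big|\E_Q[\eps_ky]\big|_R^2\le H\le I\qquad\text{for every }k .
\end{equation}

Put $\Delta_t=\sum_k(q_t^k)^2$ and $\Delta=\sum_{t<T}\Delta_t$. Then $\sum_k|q_t^k|^p\le\Delta_t$. If $\sigma_t$ is a function of a random variable $Z$, superadditivity of entropy relative to a product measure gives
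\begin{equation}\label{eq:gain}
\E\KL\big(\law(\eps\mid Z)\|\kappa\big)\ge\sum_k\E\,\iota\big(\E[\eps_k\mid Z]\big)\ge\tfrac12\Delta_t .
\end{equation}

\paragraph{The condensed part is small.}
Let $A^{<t}$ be $A$ with its coordinates $s\ge t$ set to zero. By \eqref{eq:rec}, $\sigma_t$ is a function of $(\sigma_0,y+A^{<t})$. Apply \eqref{eq:gain}, the chain rule, (F5) and \eqref{eq:epsy} to get
\[
\tfrac12\Delta_t\le H+\E[y^\top R^{-1}A^{<t}]+\tfrac12\E|A^{<t}|_R^2
\le I+O\Big(\sqrt I\sum_{s<t}\Delta_s+\Big(\sum_{s<t}\Delta_s\Big)^2\Big).
\]
By induction on $t$, $\Delta=O(I)$.

\paragraph{The condensed part vanishes.}
Let $\bar A=\E[A\mid\sigma]$. Define a new pair by $w'=w+\bar A$ and $z'=z+A-\bar A$, and then replace $\eps$ by independent fair signs. The field $u$ is unchanged, so the new pair is admissible. The cost changes in three ways.
\begin{itemize}
\item $J_\nu$ increases by $\E[\lambda_*\cdot A]+J_\nu(\bar A)=\E[\lambda_*\cdot A]+O(\Delta^2)$.
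\item By (F5), shifting $z$ increases the entropy by $\E[z^\top R^{-1}A]+O(\Delta^2)$.
\item Replacing $\eps$ decreases the entropy by $\E\KL(\law(\eps\mid\sigma,z')\|\kappa)$. By \eqref{eq:gain}, this is at least $\Delta/(2T)$.
\end{itemize}
Now $R^{-1}z+\lambda_*=R^{-1}y+(\lambda_*-\lambda)$. So by \eqref{eq:epsy}, the two linear terms sum to $O(\sqrt I\,\Delta)$. The total change is at most
\[
\Delta\Big(O(\sqrt I)-\frac1{2T}\Big).
\]
For $I<c_0$, with $c_0$ small, this contradicts minimality unless $\Delta=0$. When $\Delta=0$, the new pair also shows that $\IG(\nu)=I(\nu)$.

\paragraph{A neighbourhood of $\nu^*$.}
Let $\Gamma^*=D\circ G$ be the kernel of the effective process. Let $\nu$ be close to $\nu^*$, with the same support. Run \eqref{eq:rec} with $A=0$, $m=m(\nu)$, $\Gamma=\Gamma^*$ and $(\sigma_0,y)\sim p_0\otimes\gamma_{R(\nu)}$.

Let $Q_\sigma$ be the product of $\kappa$ and the conditional law of $y-\E[y\mid\sigma]$ given $\sigma$. Put $w=\Gamma^*\sigma+\E[y\mid\sigma]$. With the weights $\nu(\sigma)$, this is an admissible pair for $\nu$. Its cost is continuous in $\nu$, since it involves only nondegenerate Gaussian orthant integrals and $\cL^{-1}$. At $\nu^*$ it is the pair of zero cost found in (i). Hence $I(\nu)\to0$ as $\nu\to\nu^*$. \qed

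\subsection{Proof of Theorem \ref{thm:zero}(iii)}

Since $\|\nu-\nu^*\|_1\le2$, it suffices to treat small $I=I(\nu)$. Then $A=0$ by (ii), and $\Gamma=D\circ K+O(\sqrt I)$ by \eqref{eq:resp}.

Let $\nu^\circ$ and $G^\circ$ be the law and the response of \eqref{eq:rec} with the same $m,R,\Gamma$, but with $(\sigma_0,y)$ drawn from $P=p_0\otimes\gamma_R$. The squared Hellinger distance is at most the relative entropy. So for every function $F$ of $(\sigma_0,y)$, Cauchy--Schwarz gives
\[
|\E_QF-\E_PF|\le\sqrt{2H\,(\E_QF^2+\E_PF^2)} .
\]
By (F2), $\E_Q|y|^2=O(1)$. Using \eqref{eq:resp}, we conclude that
\[
\nu=\nu^\circ+O(\sqrt I),\qquad\Gamma=D\circ G^\circ+O(\sqrt I).
\]

The $\nu^\circ$-law of $(\sigma_0,\dots,\sigma_t)$ and row $t$ of $G^\circ$ are given by Gaussian orthant probabilities and their derivatives. Near the effective values, they are smooth functions of the entries of $m,R,\Gamma$ with indices less than $t$. In turn, $m_t$ and the entries $R_{ts},D_{ts}$ with $s\le t$ are polynomials in the $\nu$-law of $(\sigma_0,\dots,\sigma_t)$.

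Induction on $t$ shows that all these quantities are within $O(\sqrt I)$ of those of the effective process. Thus $\|\nu-\nu^*\|_1=O(\sqrt I)$. \qed

\section{Proof of Corollary \ref{cor:low}}\label{app:low}

Pairs of finite cost have $\sigma_0=1$. So $q^k=\E\eps_k$ and $-\log2\le I_0(\nu)\le0$.

\paragraph{Lower bounds.}
Suppose that $\nu(\sigma_1=-1)\ge\delta$, and let $w_-$ be the value of $w$ on this event. In \eqref{eq:J}, take $\lambda$ to be a multiple of its indicator. This gives
\begin{equation}\label{eq:wminus}
\cost(Q,w)+\log2\ge J_\nu(w)\ge\frac{\delta\,w_-^2}{2b_\varphi\alpha}.
\end{equation}
Averaging the constraint $u_0<0$ over the same event gives
\begin{equation}\label{eq:need}
1+w_-\le\sum_k|q^k|^p .
\end{equation}
Without condensation we have $w_-\le-1$, and the bound on $e_{\mathrm G}$ follows.

Now let $p=2$. For pairs of bounded cost, \eqref{eq:wminus} gives $w_-\to0$ as $\alpha\to0$. By Lemma~\ref{lem:causal} and \eqref{eq:need},
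\[
\cost(Q,w)\ge H\ge\sum_k\iota(q^k)\ge\tfrac12\sum_k(q^k)^2\ge\tfrac12(1+w_-).
\]
Hence $\liminf_{\alpha\to0}e(\alpha,\delta)\ge1/2$ for every $\delta$.

\paragraph{Upper bounds.}
Take $w=0$. Let $z$ be independent of $(\sigma,\eps)$, with law $\gamma_R$ conditioned on a small fixed symmetric interval. The entropy of $z$ tends to zero as $\alpha\to0$. Signs not specified below are independent and fair.

For general $p$, let $k=\lfloor(1-2\delta)^{-p}\rfloor+1$, $\nu(\sigma_1=-1)=\delta$, and $\eps_1=\dots=\eps_k=\sigma_1$. Then $u_0=1+k(1-2\delta)^p\sigma_1+z$ has the sign of $\sigma_1$. The cost is at most $k\log2+o(1)$.

For $p=2$ and $k\ge3$, let $\eps_1,\dots,\eps_k$ be independent with mean $q=(k-1)^{-1/2}$. Let $\sigma_1=-1$ exactly when all of them equal $-1$. The quantity $1+q^2\sum_{j\le k}\eps_j$ equals $-1/(k-1)$ on that event, and is at least $1/(k-1)$ otherwise. So the pair is admissible. Since $\sigma$ is a function of $\eps$, its cost is $k\,\iota(q)+o(1)$. Therefore
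\[
\limsup_{\alpha\to0}e(\alpha,\delta)\le k\,\iota\big((k-1)^{-1/2}\big)\qquad\text{for }\delta\le\Big(\frac{1-q}2\Big)^k .
\]
The right-hand side tends to $1/2$ as $k\to\infty$. \qed

\end{document}
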